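# On diagonalizable systems with inhomogeneous random structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** A digraph is structurally diagonalizable if almost every matrix supported on its edges is diagonalizable. Zhang, Han, Xia, and Li bounded the probability of this property for directed Erdős–Rényi graphs with edge probability $p=(\log n+c+o(1))/n$. Since deleting edges can create the property, a well-chosen set of admissible links might outperform the complete one. We prove that it cannot. Consider all independent-edge models with non-loop probabilities at most $p$ and loop probabilities at most a fixed $q<1$. The largest probability of being structurally diagonalizable and having a cycle of length at least two tends to $2e^{-\lambda}-e^{-2\lambda}$, where $\lambda=(1-q)e^{-c}$, and the Erdős–Rényi model attains this limit. At higher densities the behavior can be arbitrary. For every continuous $f:(1,\infty)\to[0,1]$, we construct digraphs whose random subgraphs with edge probability $\alpha\log n/n$ are structurally diagonalizable with probability tending to $f(\alpha)$, for all $\alpha>1$.

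## 1. Introduction

A diagonalizable state matrix splits a linear system into scalar modes. When only the zero pattern of the matrix is known, the corresponding notion is structural diagonalizability. Zhang, Fernando, and Darouach [2] characterized it graph-theoretically and used it to simplify the analysis of structural output controllability and functional observability.

Zhang, Han, Xia, and Li [1] studied this property when every possible link appears with the same probability $p$. For $p=(\log n+c+o(1))/n$ and $\lambda=e^{-c}$, they placed its asymptotic probability between $e^{-2\lambda}(1+\lambda)^2$ and $1-\lambda^2e^{-2\lambda}$. They also proved that the probability vanishes when $np$ is a positive constant. They suggested that the property, although not monotone, may be monotone in a statistical sense.

In an engineered network, the designer chooses the links and chance decides which of them work. For a monotone property, offering every link is optimal. Structural diagonalizability admits no such comparison, which raises two questions. Can the choice of links improve on the Erdős–Rényi model? Once the links are chosen, does greater reliability make diagonalizability more likely?

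**Related work:** The closest results are the bounds of [1]. They build on the perfect matching threshold of Erdős and Rényi [3] and follow the study of random stable structures by Belabbas and Kirkoryan [4]. At the same density, Shimura [5] computed the limiting probability of a repeated eigenvalue for continuous edge weights. These works concern homogeneous models. Inhomogeneous results are known for monotone properties, including perfect matchings in random subgraphs of regular bipartite graphs [6] and cycle covers in digraphs sampled from step-graphons [7].

Our proofs borrow three ideas. The vertex types of Section 3 are the firmly and frailly frozen variables of van der Hofstad, Müller, and Zhu [8]. Our estimate for frail vertices is in the spirit of the pinning method [8, 9], with the zero rows already present in the graph replacing an added perturbation. Separating low-degree vertices before finding a matching is classical; see [10].

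**Random graphs:** For a matrix $\mathbf p=(p_{ij})$, let $G_{\mathbf p}$ be the digraph on $V=\{1,\dots,n\}$ that contains each edge $(i,j)$ independently with probability $p_{ij}$.

**The class $\mathcal M(n,p,q)$:** This consists of all $\mathbf p$ with $0\le p_{ij}\le p$ for $i\ne j$ and $0\le p_{ii}\le q$. Its largest member is the model $\mathcal G(n,p,q)$ of [1].

**The host model $H(p)$:** Each edge of a given digraph $H$, the *host*, is retained independently with probability $p$. This model belongs to $\mathcal M(n,p,p)$.

We answer both questions negatively. For $p=\alpha\log n/n$ with $\alpha>1$, every continuous $[0,1]$-valued function of $\alpha$ is the limiting probability for some sequence of hosts (Theorem 4.3). For $np=\log n+c+o(1)$ and $q$ tending to a limit below $1$, the Erdős–Rényi model is asymptotically optimal in $\mathcal M(n,p,q)$, provided that we count only outcomes with a cycle of length at least two (Theorem 4.7). With the same proviso, no model lowers the threshold $\log n/n$ (Corollary 4.8), and we determine all pointwise limit curves on $\alpha\ne1$ (Corollary 4.9).

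## 2. Preliminaries: Matchings and diagonalizable digraphs

We identify a digraph $G$ with the bipartite graph in which the edge $(i,j)$ joins *row* $i$ to *column* $j$. A *line* is a row or a column. Let $r(G)$ be the size of a maximum matching, and let $v(G)\le r(G)$ be the largest number of vertices covered by disjoint cycles. Loops count as cycles.

The out- and in-neighborhoods are denoted by $N^+$ and $N^-$. A *source* has no incoming edge and a *sink* has no outgoing edge, so neither has a loop.

Let $\mathcal D^n$ be the set of structurally diagonalizable digraphs on $V$. Let $\mathcal D^n_*\subseteq\mathcal D^n$ consist of those with a cycle of length at least two. An extremal problem needs some such restriction, since the empty digraph lies in $\mathcal D^n$.

**Lemma 2.1** ([2]; see [1, Lemma 2.3]). *$G\in\mathcal D^n$ if and only if $r(G)=v(G)$.*

Let $S(G)$ be the set of vertices whose row is missed by some maximum matching, and define $T(G)$ likewise for columns. If $G\in\mathcal D^n$, some maximum matching consists of cycles. Hence

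$$G\in\mathcal D^n\ \Longrightarrow\ \text{every source and every sink lies in }S(G)\cap T(G).\tag{2.1}$$

**Lemma 2.2** (Dulmage–Mendelsohn; see [11, Section 3.2]). *No edge goes from $S=S(G)$ to $T=T(G)$. Every maximum matching matches all columns of $N^+(S)$ to rows of $S$, and all rows of $N^-(T)$ to columns of $T$.*

**Lemma 2.3** ([3]; with loops, [1, Corollary 4.6]). *If $np-\log n\to c\in\mathbb R$ and $1-q\to\kappa$, then $\mathcal G(n,p,q)$ satisfies $v(G)=n$ with probability tending to $\exp(-2\kappa e^{-c})$.*

We write $\ell=\log n$, and "whp" means with probability tending to $1$. Reversing all edges exchanges rows with columns and $S$ with $T$. We use the resulting *transposed* statements freely.

## 3. Graph-theoretic obstructions to structural diagonalizability

Obtain $G^u$ from $G$ by deleting all edges leaving $u$, and $G_u$ by deleting all edges entering $u$. In $G^u_u$ both sets are deleted. Changing a single line changes $r$ by at most one.

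**Lemma 3.1.**

1. *$u\notin S(G)$ if and only if $u$ has an out-neighbor in $T(G^u)$. In that case, every maximum matching of $G$ matches row $u$ into $T(G^u)$.*
2. *$T(G)\subseteq T(G^u)$, with equality if $u$ has an out-neighbor in $T(G)$.*

*Proof.* We have $u\notin S(G)$ exactly when $r(G)=r(G^u)+1$. A matching of that size is a maximum matching of $G^u$ together with an edge from $u$ to a column that it misses. This proves part 1.

In a generic matrix supported on $G$, ranks of submatrices equal their maximum matching sizes. Thus $j\in T(G)$ means that column $j$ is spanned by the other columns. This remains true after a row is set to zero, which gives the inclusion.

Now put $T=T(G)$ and let $u\in N^-(T)$. Lemma 2.2 gives $r(G)=|N^-(T)|+n-|T|$. The rows $N^-(T)\setminus\{u\}$ and the columns $V\setminus T$ cover all edges of $G^u$, and there are $r(G)-1\le r(G^u)$ of them. Every maximum matching of $G^u$ therefore uses all these lines, so $T(G^u)\subseteq T$. ∎

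**Definition 3.2.** A vertex $u$ is *row-firm* if $u\notin S(G_u)$, and *column-firm* if $u\notin T(G^u)$. It is *frail* if $r(G^u)=r(G_u)=r(G^u_u)<r(G)$.

**Lemma 3.3.**

1. *A row-firm vertex is not in $S(G)$. A vertex that is neither row-firm nor frail is in $S(G)$.*
2. *If $u$ is frail, then $T(G)\subseteq T(G^u_u)$. Moreover, $u$ has an out-neighbor in $T(G^u)$ and none in $T(G^u_u)\setminus\{u\}$.*

*Proof.* The first assertion follows from $S(G)\subseteq S(G_u)$. If $u\notin S(G)$ is not row-firm, then

$$r(G)-1\le r(G_u)=r(G^u_u)\le r(G^u)=r(G)-1,$$

so $u$ is frail.

If $u$ is frail, every maximum matching of $G$ uses column $u$, and removing that edge leaves a maximum matching of $G_u$. Hence $T(G)\subseteq T(G_u)\subseteq T(G^u_u)$. The last assertion is Lemma 3.1(1), applied to $G$ and to $G_u$. ∎

The next two lemmas limit the number of obstructions that one changed line can create.

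**Lemma 3.4.** *If $G\in\mathcal D^n$ and $u$ is row-firm, then $u$ is the unique source of $G_u$ outside $S(G_u)$.*

*Proof.* Any other source of $G_u$ is a source of $G$. By (2.1), it lies in $S(G)\subseteq S(G_u)$. ∎

Given a set $W$ of sinks, call $u$ *$W$-trapped* if $N^+(u)\cap T(G^u)$ is a nonempty subset of $W$.

**Lemma 3.5.** *If changing one row outside $W$ turns $G$ into some $G'\in\mathcal D^n$, then $G$ has at most two $W$-trapped vertices.*

*Proof.* Let a superscript $\circ$ denote deletion of all edges entering $W$. The vertices of $W$ are sinks of $G'$, so no cycle of $G'$ meets them. By Lemma 2.1, $r(G'^\circ)=r(G')$, and hence $r(G)\le r(G^\circ)+2$.

Augmenting a maximum matching of $G^\circ$ at most twice gives a maximum matching of $G$ that uses at most two columns of $W$. By Lemma 3.1(1), it matches every $W$-trapped row into $W$. ∎

## 4. Asymptotic analysis of inhomogeneous models

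### 4.1. Dense graphs: arbitrary limit curves

We build hosts on which diagonalizability amounts to comparing two counts. Fix $\eta\in(0,1/2)$, and let

$$p=\alpha\ell/n,\qquad \alpha=\alpha(n)\in[1+\eta,1/\eta],\qquad s=\lfloor n^{1/2-\eta/4}\rfloor .$$

**Definition 4.1.** A *two-block host* is a loopless digraph on $R\sqcup J$, where $|R|,|J|=n/2+O(1)$. It has all non-loop edges inside $R$ and no edges inside $J$. It also has all *cross edges*, from $R$ to $J$ and from $J$ to $R$, except that $O(s)$ *special* rows may have arbitrary sets of cross edges.

In a subgraph, a line is *empty* if it has no cross edge, and a vertex is *active* if neither of its lines is empty. Let $a_R$ and $a_J$ count the active vertices of $R$ and $J$.

**Lemma 4.2.** *For a two-block host $H$, whp $G=H(p)$ has at most $\sqrt n$ inactive vertices, each with exactly one empty line, and*

$$r(G)\le|R|+a_R,\qquad v(G)=|R|+\min\{a_R,a_J\}.$$

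The proof is in Appendix A.

**Theorem 4.3.** *For every continuous $f:(1,\infty)\to[0,1]$, there are loopless $n$-vertex digraphs $H_n$ such that*

$$\mathrm P\big(H_n(\alpha\log n/n)\in\mathcal D^n\big)\to f(\alpha)$$

*uniformly on compact subsets of $(1,\infty)$. The same hosts give the same limit for $\mathcal D^n_*$.*

*Proof.* Fix $\eta$ and a function $g(\alpha)=\sum_{j=0}^d b_je^{-j\alpha}$ with real coefficients. Put $h=\lfloor n/2\rfloor-1$. Take $|R|=h$ and $|J|=h+1$, with a distinguished vertex $z\in J$ whose row is not special.

A special row has *type $j$* if it has exactly $\lfloor jn/\ell\rfloor$ cross edges, none of which enters $z$. After sampling, such a row is empty with probability $e^{-j\alpha}+o(1)$. We use the following special rows:

- $s$ rows of type $1$ in each of $R$ and $J$;
- for each $j$, a further $\lfloor|b_j|\sqrt s\rfloor$ rows of type $j$, placed in $R$ if $b_j>0$ and in $J$ otherwise.

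Split $z$ into a source carrying its outgoing edges and a sink carrying its incoming edges. Add an isolated vertex if $n$ is odd. This defines the host.

Let $G$ be its random subgraph. Let $G^+$ be the same subgraph with $z$ unsplit, and put $G^-=G^+-z$. Then $r(G)=r(G^+)$ and $v(G)=v(G^-)$, and Lemma 4.2 applies to both $G^+$ and $G^-$.

Let $a_R,a_J$ refer to $G^-$. The edges at $z$ are independent of $G^-$, and $p\sqrt n\to0$. So whp $z$ is active and is adjacent to no inactive vertex of $G^-$. The counts for $G^+$ are then $a_R$ and $a_J+1$, which gives

$$v(G)=h+\min\{a_R,a_J\},\qquad h+\min\{a_R,a_J+1\}\le r(G)\le h+a_R .$$

Thus whp $G$ has a cycle of length at least two, and

$$G\in\mathcal D^n\iff a_J-a_R\ge0.\tag{4.1}$$

Whp, $a_J-a_R$ is the number of empty lines of $G^-$ in $R$ minus the number in $J\setminus\{z\}$. Suppose that $\alpha(n)\to\alpha$, and put $\sigma(\alpha)^2=2e^{-\alpha}(1-e^{-\alpha})$. There are three contributions.

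- The first $2s$ special rows contribute a term that, divided by $\sqrt s$, is asymptotically normal with mean $0$ and variance $\sigma(\alpha)^2$.
- The other special rows contribute mean $(g(\alpha)+o(1))\sqrt s$ and variance $O(\sqrt s)$.
- Each side has $2h-O(s)$ other lines, each empty with probability $(1+O(sp))(1-p)^h$. Their contribution has mean $O(s\ell n^{-(1+\eta)/2})=o(1)$. Rows are mutually independent, as are columns, so its variance is $O(n^{(1-\eta)/2})=o(s)$.

By (4.1), $\mathrm P(G\in\mathcal D^n)\to\Phi(g(\alpha)/\sigma(\alpha))$, where $\Phi$ is the standard normal distribution function. The convergent sequence $\alpha(n)$ was arbitrary, so the convergence is uniform on $[1+\eta,1/\eta]$.

By the Weierstrass theorem in the variable $e^{-\alpha}$, we can choose $g$ with $|\Phi(g/\sigma)-f|\le\eta$ on this interval. Do so for $\eta=1/i$, $i\ge3$. Choose increasing $n_i$ such that the $i$th construction has error at most $2/i$, for both $\mathcal D^n$ and $\mathcal D^n_*$, whenever $n\ge n_i$. Use that construction for $n_i\le n<n_{i+1}$. ∎

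### 4.2. Medium graphs: the Erdős–Rényi model is optimal

In this subsection and Appendix B, assume that

$$np-\log n\to c\in\mathbb R,\qquad 1-q\to\kappa\in(0,1],\qquad \lambda=\kappa e^{-c}.\tag{4.2}$$

Let $G=G_{\mathbf p}$ for an arbitrary sequence $\mathbf p\in\mathcal M(n,p,q)$. Put

$$d_u^+=\sum_{j\ne u}p_{uj},\qquad d_u^-=\sum_{i\ne u}p_{iu},\qquad m=\sum_{i\ne j}p_{ij}.$$

Let $\pi_u^+$ and $\pi_u^-$ be the probabilities that $u$ is a sink and a source, respectively. Since $np^2\to0$, uniformly in $u$ we have

$$\pi_u^\pm\ge(\kappa-o(1))e^{-d_u^\pm},\qquad \pi_u^\pm\ge\pi:=(1-q)(1-p)^{n-1}\sim\lambda/n.\tag{4.3}$$

For every fixed $X\subseteq V$,

$$\mathrm P\big(u\text{ has no out-neighbor in }X\setminus\{u\}\big)\le\exp\big(-d_u^++(n-|X|)p\big).\tag{4.4}$$

We treat three ranges of $m$ separately.

**Lemma 4.4.** *If $m\le n/\ell^2$, then whp every cycle of $G$ is a loop.*

*Proof.* Let $M$ be $\mathbf p$ with its diagonal set to zero. Then $\|M\|_F^2\le pm\to0$. The expected number of longer cycles is at most $\sum_{k\ge2}\operatorname{tr}M^k\le\sum_{k\ge2}\|M\|_F^k\to0$. ∎

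**Lemma 4.5.** *If $n/\ell^2\le m\le(1-\delta)n\ell$ for a fixed $\delta\in(0,1)$, then $\mathrm P(G\in\mathcal D^n)\to0$.*

This is the main step, and it is proved in Appendix B. We show that a counterexample would have a fixed set of hubs meeting almost all edges. Resampling the row of a hub then creates more trapped vertices than Lemma 3.5 allows.

**Lemma 4.6.** *If $m\sim n\ell$, then $\limsup\mathrm P(G\in\mathcal D^n)\le2e^{-\lambda}-e^{-2\lambda}$.*

*Proof.* Since $d_u^\pm\le np$, the set $F=\{u:d_u^+,d_u^-\ge0.95\ell\}$ has $n-o(n)$ elements. Using independent coins, mark each source $x\in F$ with probability $\pi/\pi_x^-$ and each sink $y\in F$ with probability $\pi/\pi_y^+$.

A marked source exists with probability $1-(1-\pi)^{|F|}\to1-e^{-\lambda}$, and so does a marked sink. Both events are decreasing in the edges and increasing in the coins. By Harris's inequality, they occur together with probability at least $(1-e^{-\lambda})^2-o(1)$. It suffices to show that they occur together with $G\in\mathcal D^n$ with probability $o(1)$.

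*Case 1: $|S(G)|\ge n/10$.* By (2.1), a marked sink $y$ lies in $T(G)$. By transposed Lemma 3.1, it has no in-neighbor in $S(G_y)\supseteq S(G)$.

Condition on $G_y$ and on $y$ being a marked sink. The non-loop edges entering $y$ keep their original law. When $|S(G_y)|\ge n/10$, transposed (4.4) bounds the conditional probability by $e^{-0.95\ell+0.9np}=o(1)$. Summing over $y$ gives $n\pi\cdot o(1)=o(1)$.

*Case 2: $|S(G)|<n/10$.* Call a set $K$ of columns *closed* if it can be matched to rows whose out-neighbors all lie in $K$. If $K_1,K_2$ are closed, so is their union: use the first matching on $K_1$ and the second on $K_2\setminus K_1$. These use different rows, because the rows of the first have no neighbors outside $K_1$. Let $Q_x$ be the union of all closed sets of $G^x$ of size at most $n/10$.

If $|Q_x|\ge n/3$, adding these sets one at a time gives a closed set with size in $[n/3,n/2]$. Its matched rows differ from $x$. So $G$ has at least $n/3$ rows and $n/2$ columns with no edge between them. Since $n^2p-m=o(n\ell)$, the edge probabilities in any such block sum to at least $n\ell/7$. Such a block exists with probability at most $4^ne^{-n\ell/7}\to0$. Hence whp $|Q_x|<n/3$ for all $x$.

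Now let $x$ be a marked source of $G\in\mathcal D^n$. Apply Lemma 2.2 to a maximum matching that misses row $x$. It shows that $N^+(S(G))$ is closed in $G^x$ and has size below $n/10$. Thus $N^+(x)\subseteq Q_x$.

Given $G^x$ with $|Q_x|<n/3$, and given that $x$ is a marked source, (4.4) bounds the probability of this inclusion by $e^{-0.95\ell+np/3}$. Summing over $x$ again gives $o(1)$. ∎

**Theorem 4.7.** *Under (4.2),*

$$\lim_{n\to\infty}\ \max_{\mathbf p\in\mathcal M(n,p,q)}\mathrm P(G_{\mathbf p}\in\mathcal D^n_*)=2e^{-\lambda}-e^{-2\lambda},$$

*and $\mathcal G(n,p,q)$ attains this limit. For each fixed $\delta\in(0,1)$, the maximum over those $\mathbf p$ with $m\le(1-\delta)n\log n$ tends to $0$.*

*Proof.* Every sequence of models has a subsequence covered by one of Lemmas 4.4–4.6. This proves the upper bound and the last assertion.

For attainment, we sum the series [1, (3.4)], whose first three terms give the lower bound of that paper. Fix a $k$-set $W$. Consider the event that $W$ consists of sinks and $G-W$ is covered by disjoint cycles. It implies $r(G)=v(G)=n-k$. By Lemma 2.3, its probability in $\mathcal G(n,p,q)$ is $\pi^k(e^{-2\lambda}+o(1))$. The same holds with sources in place of sinks.

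In either event, $W$ is the set of vertices on no cycle, so different sets give disjoint events. For the same nonempty $W$, the two events together require an isolated vertex, and whp there is none. Summing over $k\le k_0$ and then letting $k_0\to\infty$ gives the lower bound

$$e^{-2\lambda}\Big(1+2\sum_{k\ge1}\frac{\lambda^k}{k!}\Big)=2e^{-\lambda}-e^{-2\lambda}.$$

Finally, a cycle of length two exists whp because $n^2p^2\to\infty$. ∎

For $c=0$ and $q=p$, the interval in [1] is about $[0.541,0.865]$. Theorem 4.7 gives the limit $0.600\ldots$ and shows that no choice of links or of smaller edge probabilities raises it.

### 4.3. Sparse graphs: no model lowers the threshold

**Corollary 4.8.** *If $np-\log n\to-\infty$ and $\limsup q<1$, then $\mathrm P(G_{\mathbf p}\in\mathcal D^n_*)\to0$ uniformly over $\mathcal M(n,p,q)$. If also $q\le p$, then uniformly*

$$\mathrm P(G_{\mathbf p}\in\mathcal D^n)=\prod_{i\ne j}(1-p_{ij})+o(1).$$

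*Proof.* The class $\mathcal M(n,p,q)$ grows with $p$ and $q$. We may therefore apply Theorem 4.7 with any fixed $c$, and then let $c\to-\infty$.

When $m\ge n/\ell^2$, Lemmas 4.5 and 4.6 give $\mathrm P(G_{\mathbf p}\in\mathcal D^n)\to0$ in the same way, and the product also tends to $0$.

When $m<n/\ell^2$ and $q\le p$, whp all cycles are loops. Also, whp no other edge meets a loop, since $2qm\to0$. Any non-loop edge together with all the loops then forms a matching larger than $v(G)$. Conversely, a digraph without non-loop edges lies in $\mathcal D^n$. ∎

**Corollary 4.9.** *Let $f:(0,1)\cup(1,\infty)\to[0,1]$. There are $n$-vertex hosts $H_n$ with*

$$\mathrm P\big(H_n(\alpha\log n/n)\in\mathcal D^n_*\big)\to f(\alpha)\quad\text{for every }\alpha\ne1$$

*if and only if $f$ vanishes on $(0,1)$ and is a pointwise limit of continuous functions on $(1,\infty)$.*

*Proof.* With the edge probability truncated at $1$, each probability is continuous in $\alpha$. Together with Corollary 4.8, this proves necessity.

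Conversely, write $f=\lim f_i$ on $(1,\infty)$, with each $f_i$ continuous and $[0,1]$-valued. Use $f_i$ in the $i$th construction in the proof of Theorem 4.3. Corollary 4.8 handles $\alpha<1$. ∎

**Table 1.** Asymptotic probability of $\mathcal D^n_*$ for random subgraphs $H_n(p)$.

| Regime | Edge probability | Complete host | Arbitrary hosts |
|---|---|---|---|
| Dense | $np=\alpha\log n$, $\alpha>1$ | $1$ | any continuous curve in $[0,1]$ occurs |
| Medium | $np=\log n+c+o(1)$ | $2e^{-e^{-c}}-e^{-2e^{-c}}$ | at most the complete-host value |
| Sparse | $np-\log n\to-\infty$ | $0$ | $0$ |

## 5. Implications for structured systems

The simplified verification and placement methods of [2] assume a structurally diagonalizable state pattern. Suppose that links, including loops, work independently with probability at most $p$, where $np-\log n\to-\infty$. By Corollary 4.8, whp this assumption holds only if the state matrix is already diagonal, whatever topology is chosen.

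In the medium regime, Theorem 4.7 shows that omitting any fixed fraction of the links makes a diagonalizable system with feedback between distinct states unlikely.

Above that regime, a guarantee at one reliability level need not carry over to a higher one. Taking $f(\alpha)=\sin^2\alpha$ in Theorem 4.3 gives one sequence of networks whose limiting probability moves between $0$ and $1$ infinitely often.

## 6. Conclusions

Under an upper bound on the edge probabilities, the Erdős–Rényi model has the lowest threshold for $\mathcal D^n_*$ and the largest limiting probability in the critical window. At fixed multiples $\alpha>1$ of that threshold, no statistical monotonicity holds for general hosts. We have not determined the possible limit curves when $np-\log n$ tends to infinity but is $o(\log n)$. Our upper bounds also do not cover $q\to1$.

## Appendix A. Proof of Lemma 4.2

Let $B$ be the bipartite graph of the cross edges of $G$. Its lines form four *classes*: the rows and the columns of $R$ and of $J$. Call a line *thin* if it is special or has degree at most $9$ in $B$. Distances between vertices are measured in the underlying undirected graph of $G$. Whp the following hold.

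- **(P1)** All degrees are at most $\ell^2$, at most $\sqrt n$ lines are thin, and $G[R]$ has at least $n$ edges.
- **(P2)** Distinct thin lines belong to vertices at distance greater than $4$.
- **(P3)** Each vertex of $R$ with a thin line has an in-neighbor and an out-neighbor in $R$.
- **(P4)** For $1\le t\le n/\ell^3$, no $t$ rows and $t$ columns span $4t$ or more edges.
- **(P5)** For $n/\ell^3\le t\le0.3n$, any $t$ lines of one class have more than $1.1t$ neighbors in $B$.

A non-special line has $n/2-O(s)$ potential cross edges. It is thin with probability at most $\tau=n^{-\alpha/2+o(1)}$, even if a bounded number of these edges are ignored. Since $n\tau=o(s)$, the expected number of thin lines is $O(s)$. Markov's and Chernoff's inequalities give (P1).

Two given vertices are joined by $O(\ell^4/n)$ paths of length at most $4$ in expectation. After the path edges and any common edge are ignored, the degrees of two distinct lines are independent. Hence (P2) fails with probability $O(s^2\ell^4/n+s\tau)=o(1)$, where the second term covers two lines of the same vertex. Property (P3) fails with probability $O(s\tau)=o(1)$.

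For a given $t$, (P4) fails with probability at most

$$\binom nt^2\binom{t^2}{4t}p^{4t}\le\big(O(t^2\ell^4/n^2)\big)^t\le\big(O(\ell^{-2})\big)^t .$$

For (P5), there are at most $\ell^{O(t)}$ choices of the $t$ lines and of $\lfloor1.1t\rfloor$ lines containing their neighborhood. Each choice requires at least $tn/7$ host edges to be absent, which has probability at most $n^{-t/7}$. Both bounds sum to $o(1)$ over $t$.

Assume (P1)–(P5). Empty lines are thin, so the assertion about inactive vertices follows.

**Upper bounds.** Let $R_1$ and $R_2$ be the sets of vertices of $R$ with an empty row and an empty column, respectively. By (P2), they are disjoint and no edge joins them. The rows $R\setminus R_1$ and the columns $R\setminus R_2$ therefore cover all edges, so $r(G)\le|R|+a_R$.

Only active vertices of $J$ lie on cycles. Hence $v(G)\le|R|+k$, where $k=\min\{a_R,a_J\}$.

**Reduction to a perfect matching.** Declare all inactive vertices to be *centers*. Add $a_R-k$ further centers in $R$, each having an out-neighbor in $R$, and $a_J-k$ further centers in $J$. Choose the new centers at distance greater than $4$ from one another and from all vertices with a thin line. A greedy choice works by (P1): there are $O(\sqrt n)$ centers, only $O(\sqrt n\,\ell^8)$ vertices are excluded, and each side has at least $n/\ell^2$ candidates.

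At each center in $R$, select an edge of $G[R]$, incoming for a center in $R_2$ and outgoing otherwise. These edges exist by (P3) and the choice of centers, and they are vertex-disjoint. Delete from $B$ the row and the column of every selected edge, and both lines of every center in $J$. The remaining graph $B'$ has $k$ lines in each class.

Every empty line has been deleted. Each center accounts for two deleted lines, both within distance $1$ of it. Since centers are more than $4$ apart, a surviving line loses at most two neighbors. A surviving thin line is more than $4$ away from every center, so it loses none. Thus in $B'$ all lines have positive degree, and non-thin lines have degree at least $8$.

**Hall's condition.** The graph $B'$ is the disjoint union of two balanced bipartite graphs. Suppose that one of them has no perfect matching. By Hall's theorem, one of its two sides contains a set $L$ with $|N_{B'}(L)|<|L|\le(k+1)/2$. Take $L$ minimal. Then $|L|\ge2$, and every line of $N_{B'}(L)$ has at least two neighbors in $L$.

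Each thin line of $L$ therefore shares a neighbor with another line of $L$. By (P2), this partner is not thin, and different thin lines have different partners. So at least half of $L$ is non-thin, and $L$ sends at least $4|L|$ edges to $N_{B'}(L)$.

Now (P4) gives $|L|>n/\ell^3$. Then (P5) gives $|N_{B'}(L)|\ge1.1|L|-O(\sqrt n)>|L|$, a contradiction.

A perfect matching of $B'$, together with the selected edges, uses exactly the rows and columns of $R$ and of the $k$ non-centers in $J$. It is thus a union of disjoint cycles on $|R|+k$ vertices. ∎

## Appendix B. Proof of Lemma 4.5

Put $\varepsilon=\kappa\delta/20$. Call $u$ *out-heavy* if $d_u^+\ge(1-\varepsilon)\ell$, and *out-light* otherwise. Define *in-heavy* and *in-light* using $d_u^-$. The upper bound on $m$ leaves at least $\delta n/2$ out-light vertices and at least $\delta n/2$ in-light vertices.

**Step 1: Few vertices are exceptional.** Let $Z$ be the set of vertices $u$ that satisfy one of the following conditions or its transpose.

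- **(Z1)** $G\in\mathcal D^n$, and $u$ is in-light and row-firm.
- **(Z2)** $u$ is out-light, loopless, and frail.
- **(Z3)** $|T(G)|\ge3\varepsilon n$, and $u$ is out-heavy but not row-firm.

We claim that

$$\mathbb E|Z|=O(\ell n^{1-\varepsilon/4}).\tag{B.1}$$

For (Z1), note that $G_u$ has the law of $G$ conditioned on $u$ being a source. The events "$u$ is the unique source outside $S(G)$" are disjoint for different $u$. Lemma 3.4 therefore gives

$$\sum_u\pi_u^-\,\mathrm P(G\in\mathcal D^n,\ u\text{ is row-firm})\le1.$$

By (4.3), in-light vertices have $\pi_u^-\ge\frac\kappa2n^{\varepsilon-1}$. So (Z1) contributes $O(n^{1-\varepsilon})$.

For (Z2), put $K_u=T(G^u)\setminus T(G)$, and let $\xi_u$ indicate that $u$ is a sink. The $\xi_u$ are independent, and $\mathbb E|T(G^u)|=\mathbb E[\xi_u|T(G)|]/\pi_u^+$. Sum over out-light $u$. Lemma 3.1(2) and the Cauchy–Schwarz inequality give

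$$\sum_u\mathbb E|K_u|=\mathbb E\Big[|T(G)|\sum_u\Big(\frac{\xi_u}{\pi_u^+}-1\Big)\Big]\le n\Big(\sum_u\frac1{\pi_u^+}\Big)^{1/2}=O(n^{2-\varepsilon/2}).$$

So the expected number of out-light $u$ with $|K_u|>n^{1-\varepsilon/4}$ is $O(n^{1-\varepsilon/4})$.

By Lemma 3.3(2), a loopless frail vertex $u$ has a non-loop edge into $T(G^u)\setminus T(G^u_u)$, and this set is contained in $K_u$. The set $T(G^u)\setminus T(G^u_u)$ does not depend on row $u$. The probability that it has size at most $n^{1-\varepsilon/4}$ and receives such an edge is at most $pn^{1-\varepsilon/4}$. Thus (Z2) contributes $O(\ell n^{1-\varepsilon/4})$.

Under (Z3), either $u\in S(G)$ or $u$ is frail. By Lemmas 3.1 and 3.3, one of $T(G^u)$ and $T(G^u_u)$ then contains $T(G)$ and receives no non-loop edge from $u$. Neither set depends on row $u$, so (4.4) bounds the probability by $O(n^{-2\varepsilon})$. This proves (B.1).

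**Step 2: A set of hubs meets almost all edges.** Suppose that the lemma fails. Let $\mathcal E$ be the event that $G\in\mathcal D^n$ and that the following hold:

- $|Z|\le n^{1-\varepsilon/5}$ and all degrees are at most $\ell^2$;
- at least $\kappa\delta n/3$ in-light vertices are loopless, and likewise for out-light vertices.

The listed conditions hold whp. So along a subsequence, $\mathrm P(\mathcal E)\ge\beta$ for a constant $\beta>0$.

On $\mathcal E$, a loopless in-light vertex outside $Z$ is neither row-firm nor frail, so it lies in $S(G)$. Hence $|S(G)|\ge3\varepsilon n$, and likewise $|T(G)|\ge3\varepsilon n$. For $u\notin Z$, conditions (Z1), (Z3) and their transposes now give

$$\text{out-heavy}\Rightarrow\text{row-firm}\Rightarrow\text{in-heavy}\Rightarrow\text{column-firm}\Rightarrow\text{out-heavy}.$$

Let $I$ be the deterministic set of out-heavy vertices, the *hubs*, and put $J=V\setminus I$. By Lemma 3.3, on $\mathcal E$ we have

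$$T(G)\subseteq J\cup Z,\qquad\{u\in J\setminus Z:u\text{ is loopless}\}\subseteq S(G)\cap T(G).\tag{B.2}$$

Let $Y$ count the edges between loopless vertices of $J$. By Lemma 2.2 and (B.2), on $\mathcal E$ each such edge meets $Z$, so $Y\le\ell^2n^{1-\varepsilon/5}$.

Put $m_J=\sum_{i,j\in J,\,i\ne j}p_{ij}$. Then $\mathbb EY\ge(1-q)^2m_J$. Terms of $Y$ with disjoint endpoints are independent, so $\operatorname{Var}Y\le(1+4np)m_J$. If $m_J>n^{1-\varepsilon/6}$ infinitely often, Chebyshev's inequality would contradict $\mathrm P(\mathcal E)\ge\beta$. Hence $m_J\le n^{1-\varepsilon/6}$ for large $n$.

Write $a=|I|$ and $\theta=ap$. Since $m-m_J\le2anp$ and $|J|\ge\delta n/2$,

$$a\ge\frac n{3\ell^3},\qquad\theta\ge\frac1{4\ell^2},\qquad e^\theta=O(n^{1-\delta/2}).\tag{B.3}$$

**Step 3: Hubs have potential edges to many sinks.** Let $J'$ consist of those $j\in J$ with $\sum_{k\in J\setminus\{j\}}p_{jk}\le1$. Then $|J\setminus J'|\le m_J=o(n)$. For large $n$, every $j\in J'$ and every $u\in I$ satisfy

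$$\pi_j^+\ge\frac\kappa3e^{-\theta},\qquad\sum_{k\in J'}p_{uk}\ge(1-\varepsilon)\ell-(n-|J'|)p\ge\frac{\delta\ell}4 .$$

Let $W$ be the set of sinks in $J'$, and put

$$w_u=\sum_{j\in W}p_{uj},\qquad w=\frac{\kappa\delta}{24}\,\ell e^{-\theta}.$$

For $u\in I$ we have $\mathbb Ew_u\ge2w$ and $\operatorname{Var}w_u\le p\,\mathbb Ew_u$. Therefore $\mathrm P(w_u<w)\le2p/w=O(n^{-\delta/2})$. Also, the probability that $u$ has no loopless out-neighbor in $J$ is at most $e^{-(1-q)\delta\ell/4}=o(1)$.

By Markov's inequality, whp all but $o(a)$ hubs have $w_u\ge w$ and a loopless out-neighbor in $J$. On $\mathcal E$, at most $\ell^2|Z|=o(a)$ hubs have a neighbor in $Z$. By (B.2), each remaining hub has an out-neighbor in $T(G)$, and so $T(G^u)=T(G)$ by Lemma 3.1(2).

For $u\in I$, let $\mathcal A_u$ be the event that

- $w_u\ge w$ and $W\subseteq T(G^u)$;
- $|T(G^u)|\le n-a+n^{1-\varepsilon/5}$;
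- some choice of row $u$ turns $G^u$ into a member of $\mathcal D^n$.

This event depends only on $G^u$. By (2.1), (B.2) and the preceding paragraph, with probability at least $\beta/2$ it holds for at least $a/2$ hubs. Hence

$$\sum_{u\in I}\mathrm P(\mathcal A_u)\ge\beta a/4.\tag{B.4}$$

**Step 4: Too many hubs are trapped.** Let $\mathcal T_u$ be the event that $u$ is $W$-trapped. On $\mathcal A_u$,

$$
\begin{aligned}
\mathrm P(\mathcal T_u\mid G^u)
&=\Big(\prod_{j\in T(G^u)}(1-p_{uj})\Big)\Big(\prod_{j\in W}(1-p_{uj})^{-1}-1\Big)\\
&\ge(1-q)(1-p)^{|T(G^u)|}(e^w-1)\\
&\ge(\lambda-o(1))\,\frac{e^\theta}n\,(e^w-1).
\end{aligned}
$$

By Lemma 3.5, at most two of the events $\mathcal A_u\cap\mathcal T_u$ occur in any digraph. Combining this with (B.4) and $a/n\sim\theta/\ell$, we obtain a constant $\gamma>0$ such that

$$2\ge\sum_{u\in I}\mathrm P(\mathcal A_u\cap\mathcal T_u)\ge\gamma\,\theta\,\frac{e^w-1}w .$$

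If $\theta\ge\frac12\log\ell$, the right side is at least $\frac\gamma2\log\ell$. Otherwise $w\ge\kappa\delta\sqrt\ell/24$, while $\theta\ge1/(4\ell^2)$ by (B.3). In both cases the right side tends to infinity, a contradiction. ∎
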